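\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\begin{frontmatter}

\title{The truncation error of bilinear Koopman models with long delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delay coordinates provide a Koopman lifting that needs no choice of basis functions.
For discrete-time control-affine systems with one input, Str\"asser, Berberich, and Allg\"ower proposed a bilinear model in past states, past inputs, and their products, along with a controller design based on a finite-gain bound on its error.
We ask whether this error, taken over all inputs in an interval around zero, vanishes as the number $d$ of delays grows. Throughout, the linearization at the origin is assumed controllable.
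For $C^1$ systems on small regions, the best finite-gain constant is eventually zero, decays exponentially, decays like a half-integer power of $d$, or has a positive limit. All four cases occur.
For analytic systems with $n$ states and an affine input vector field, either at most $n(n+1)/4$ delays give an exact model, or the error is bounded away from zero uniformly in $d$. The leading term $n^2/4$ is sharp.
For analytic systems whose Jacobian eigenvalues have distinct pairwise products, the error vanishes only if the system is itself bilinear.
Explicit bounds are given for the Van der Pol oscillator.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Koopman methods replace a nonlinear system by a linear or bilinear model in lifted coordinates. Closed-loop guarantees then rest on a bound for the truncation error, and a lifting with a small error is hard to select when the dynamics are unknown. Delay coordinates seem to avoid this difficulty, since the user only decides how much of the past to store.

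For autonomous systems, this approach is well founded. Dynamic mode decomposition with delays has convergence guarantees for ergodic systems~\citep{arbabi}, and the number of delays needed for periodic signals is known~\citep{pan}. Moreover, \cite{koltai} show that linear prediction becomes exact in the infinite-delay limit for a topologically large class of invertible measure-preserving systems and observables.

Less is known in the presence of inputs. \cite{shang24} prove that a finite window of inputs and outputs gives an exact representation if the system has an exact finite-dimensional \emph{linear} lifting. The existence of such liftings is studied by \cite{shang26} and \cite{heeg}, and that of bilinear liftings in continuous time by \cite{katayama}. These works concern exact models and do not treat the limit of long delays. Bilinear systems obey input-output equations whose coefficients are general polynomials in past inputs~\citep{sontag}, and \cite{io} build Koopman surrogates on an extended state of past inputs and outputs.
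A much leaner lifting is proposed by \cite{source}, who store only past states, past inputs, and their products at equal times. They design controllers by a linear matrix inequality (LMI) that takes a finite-gain bound on the truncation error as given. To our knowledge, it has not been asked whether more delays can make this bound small.

In this paper, we answer the question for single-input systems with a controllable linearization. First, for $C^1$ systems on small regions, we show that the best finite-gain constant follows one of four regimes. The regime can be read off finitely many trajectories of length $2n+1$.
Second, for analytic systems with an affine input vector field, we prove that delays saturate: if the error tends to zero, then it is already zero with at most $n(n+1)/4$ delays. We characterize the systems for which this happens and exhibit some that need $\lfloor (n-1)/2\rfloor^2$ delays. Under a generic condition on the Jacobian, the input vector field may be any analytic map, and the error tends to zero only for bilinear systems.
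The saturation result holds for arbitrarily small input amplitudes, and also for the least-squares error on stationary, randomly excited data. Hence, the infinite-delay convergence known for autonomous systems typically fails for this lifting.

\emph{Outline:}
Section~\ref{sec:delay} recalls the lifting. Section~\ref{sec:rates} classifies the convergence rates, and Section~\ref{sec:saturation} contains the saturation theorem and its consequence for controller design. Section~\ref{sec:example} treats the Van der Pol oscillator, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
The norm $\|\cdot\|$ is Euclidean, and $f^j$ is the $j$-th iterate of $f$. Analytic means real analytic on the whole space. Constants $c,C>0$ may change from line to line, but depend neither on the number of delays nor on the model. We write $a_d\asymp b_d$ if $cb_d\le a_d\le Cb_d$ for large $d$.

\section{Delay coordinates}\label{sec:delay}
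This section summarizes what we need from \cite{source}.

\emph{Bilinear model:}
Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k)+g(x_k)u_k
\end{equation}
with $x_k\in\R^n$, $u_k\in\R$, $f,g\in C^1$, and $f(0)=0$. For $d_x\ge d_u\ge0$, the lifted state $z_k$ stacks
\begin{equation*}
x_{k-j}\ \ (0\le j\le d_x),\qquad u_{k-j},\ x_{k-j}u_{k-j}\ \ (1\le j\le d_u).
\end{equation*}
The model is $z_{k+1}=Az_k+u_k(B_0+B_1z_k)$. All but its first $n$ rows update the stored history and are exact. The first $n$ rows $A_{\rm u},B_{0,\rm u},B_{1,\rm u}$ are free, and they leave the truncation error
\begin{equation}\label{eq:error}
\varepsilon_k=f(x_k)-A_{\rm u}z_k+u_k\big(g(x_k)-B_{0,\rm u}-B_{1,\rm u}z_k\big).
\end{equation}
The lifting is \emph{exact} if some choice of these rows gives $\varepsilon_k=0$ along all trajectories.

\emph{Robust design:}
The controller design assumes
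\begin{equation}\label{eq:gain}
\|\varepsilon_k\|\le L_\varepsilon\|z_k\|.
\end{equation}
A solution of its LMI provides a feedback $u=\kappa^\top z$ and a positive definite quadratic form $V$. We only use that these satisfy
\begin{equation}\label{eq:lmi}
V\big((A+B_0\kappa^\top)z+v\big)<V(z)
\end{equation}
for all $z\neq0$ and $\|v\|\le L_\varepsilon\|z\|$. This is the dissipation inequality in the proof of the main theorem of \cite{source}, with the bilinear channel set to zero.

\section{Convergence rates of the truncation error}\label{sec:rates}
We define the best achievable error in Section~\ref{sec:setting} and determine its asymptotic behavior in Section~\ref{sec:four}.

\subsection{Problem setting}\label{sec:setting}
Let $J=Df(0)$ and $b=g(0)$.

\begin{assum}\label{ass:ctrb}
The pair $(J,b)$ is controllable.
\end{assum}

Fix a compact neighborhood $\X$ of the origin and $\U=[-\bar u,\bar u]$ with $\bar u>0$. A trajectory segment $(x_t,u_t)_{t=-d_x}^{0}$ is \emph{admissible} if it lies in $\X\times\U$. \cite{source} state~\eqref{eq:gain} after inserting the feedback. Since the feedback is unknown when $L_\varepsilon$ enters the LMI, we require the bound for all inputs in $\U$, as is done in \cite{safedmd}.

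For $d_x=d_u=d$, we consider three error measures, each minimized over $A_{\rm u},B_{0,\rm u},B_{1,\rm u}$:
\begin{itemize}
\item $L_d$ is the infimal $L_\varepsilon$ such that~\eqref{eq:gain} holds at time $0$ on all admissible segments.
\item $E_d$ is the infimal worst-case value of $\|\varepsilon_0\|$ on these segments.
\item $M_d$ is the minimal value of $\mathbb{E}\|\varepsilon_0\|^2$ for a given data process.
\end{itemize}
Here, a \emph{data process} is a bounded stationary solution $(x_k,u_k)_{k\in\mathbb{Z}}$ of~\eqref{eq:plant} with two properties. Each $u_k$ is uniform on $\U$ and independent of the collection of $x_k$ and all earlier states and inputs. Further, the law of $x_0$ is not singular with respect to Lebesgue measure. Thus, $M_d$ is the population residual of extended dynamic mode decomposition (EDMD).

All three sequences are finite and nonincreasing. Choosing $d_u<d_x=d$ cannot reduce any of the errors, so lower bounds also cover this case. We write $L_\infty=\lim_{d\to\infty}L_d$.

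\subsection{Four regimes}\label{sec:four}
Controllability allows us to cut a long trajectory into short ones that start and end at rest. This reduces the computation of the rate to a problem about polynomial matrices.

\begin{thm}\label{thm:rates}
Suppose Assumption~\ref{ass:ctrb} holds. There is $\eta_0>0$ such that, if $\bar u\le\eta_0$ and $\|x\|\le\eta_0$ on $\X$, exactly one of the following is true:
\begin{enumerate}[(a)]
\item $L_d=0$ for all large $d$;
\item $L_d^{1/d}\to\rho$ for some $\rho\in(0,1)$;
\item $L_d\asymp d^{-m-1/2}$ for some integer $m\ge0$;
\item $L_\infty>0$.
\end{enumerate}
The case, and the value of $\rho$ or $m$, are the same for all such $\X$ and $\U$.
\end{thm}
\begin{pf}
Evaluating~\eqref{eq:gain} at $z_0=0$ forces $B_{0,\rm u}=b$. As $u_0\in\U$ is free, \eqref{eq:error} gives $L_d\asymp\max_\phi L_d^\phi$. Here, $\phi$ runs through the entries of $f$ and $g-b$, and $L_d^\phi$ is the infimal $L$ such that some linear function of $z_0$ approximates $\phi(x_0)$ within $L\|z_0\|$ on all admissible segments. Fix one such $\phi$.

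\emph{Step 1: Short loops.}
By the implicit function theorem, there are input sequences of length $n$ that steer $0$ to $x$ and $x$ to $0$, depend on small $x$ in a $C^1$ manner, and vanish for $x=0$. We use them to define two \emph{loops}, i.e., trajectories that are zero outside a finite time interval. The loop $\gamma(x)$ leaves the origin at time $0$, reaches $x$ at time $n$, and returns. The loop $\gamma(x,u)$ reaches $x$ in the same way, applies $u$, and returns from $f(x)+g(x)u$.

The \emph{signal} of a trajectory is the sequence $(h_t,\phi(x_t))_t$, where $h_t$ stacks $x_t$, $u_{t-1}$, and $x_{t-1}u_{t-1}$. Its value at time $t$ depends only on $(x_{t-1},u_{t-1})$ and vanishes if this pair does. The signals of $\gamma(x)$ and $\gamma(x,u)$ are supported in $\{1,\dots,2n+1\}$ and have norm at most $C(\|x\|+|u|)$.

The span of these signals over $\|x\|,|u|\le\eta$ is finite-dimensional and monotone in $\eta$. Hence, it is the same for all $\eta\in(0,\eta_0]$, for some $\eta_0$ that we choose common to all $\phi$. In particular, it has a basis of signals of loops $\gamma^1,\dots,\gamma^s$ that stay in $\X\times\U$.

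Let $H(\zeta)$ and $F(\zeta)$ have the $i$-th columns $\sum_th^i_t\zeta^t$ and $\sum_t\phi(x^i_t)\zeta^t$, respectively. For a polynomial row vector $a(\zeta)=\sum_ja_j\zeta^j$, set
\begin{equation*}
e=F-aH=\textstyle\sum_te_t\zeta^t.
\end{equation*}
The entry $e^i_t$ is the residual $\phi(x_t)-\sum_ja_jh_{t-j}$ along $\gamma^i$. The linear functions of $z_0$ include all $a$ with $\deg a<d$ and are among those with $\deg a\le d$. Let $\|e\|_2$ be the $\ell_2$-norm of the coefficients, and define
\begin{equation*}
\|e\|_*=\sup_S\,|S|^{-1/2}\sum_{t\in S}\|e_t\|,
\end{equation*}
where $S$ runs through the finite nonempty index sets.

\emph{Step 2: Reduction to the loops.}
We claim that, for $d\ge1$,
\begin{equation}\label{eq:sandwich}
c\inf_{\deg a\le d}\|e\|_*\le L_d^\phi\le C\inf_{\deg a<d}\|e\|_2 .
\end{equation}
For the lower bound, suppose $a$ achieves the constant $L$. If the elements of $S$ are congruent modulo $2n+1$, then copies of $\gamma^i$ started at the times $-t$, $t\in S$, concatenate to a trajectory in $\X\times\U$. Its residual at time $0$ is $\sum_{t\in S}e^i_t$, and $\|z_0\|\le C|S|^{1/2}$. Splitting an arbitrary $S$ by residue class and by the sign of $e_t^i$ yields $\|e\|_*\le CL$.

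For the upper bound, extend an admissible segment to a loop by steering $0$ to $x_{-d}$ and $x_0$ to $0$. The signal of this loop equals
\begin{equation*}
\sum_{t=-d}^{-1}[\gamma(x_t,u_t)]_t-\sum_{t=-d+1}^{-1}[\gamma(x_t)]_t,
\end{equation*}
where $[\cdot]_t$ denotes the signal shifted such that time $n$ becomes time $t$. Indeed, all intermediate steering parts cancel. Expanding in the basis, the residual at time $0$ is
\begin{equation*}
\sum_{t=-d}^{-1}\sum_{i=1}^sc_{t,i}\,e^i_{n-t},\qquad|c_{t,i}|\le C(\|x_t\|+|u_t|).
\end{equation*}
By the Cauchy--Schwarz inequality, its modulus is at most $C\|e\|_2\|z_0\|$. This proves~\eqref{eq:sandwich}.

\emph{Step 3: Scalar problems.}
We may allow complex $a$, since taking real parts increases neither norm. Let $U_1HU_2=\Sigma$ be the Smith form, with unimodular $U_1,U_2$, so that $eU_2=FU_2-(aU_1^{-1})\Sigma$. Multiplication by a fixed polynomial matrix is bounded in both norms and raises degrees by at most a constant. Up to constant factors and bounded shifts of $d$, both sides of~\eqref{eq:sandwich} therefore split into finitely many scalar problems
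\begin{equation*}
e=\varphi-\sigma r,\qquad\deg r\le d,
\end{equation*}
with fixed polynomials $\varphi,\sigma$, where $\sigma=0$ is possible.

Call $(\zeta_0,m)$ an \emph{obstruction} if $\varphi$ vanishes at $\zeta_0\in\mathbb{C}$ to order exactly $m\ge0$ and $\sigma$ vanishes there to higher order. If there is none, then $\varphi$ is a multiple of $\sigma$, and $e=0$ is attained for large $d$. An obstruction enforces $e^{(m)}(\zeta_0)=\varphi^{(m)}(\zeta_0)\ne0$. Using $|e_t|\le\|e\|_*$ and $\sum_t|e_t|\le C\sqrt d\,\|e\|_*$, we obtain
\begin{equation}\label{eq:lower}
\|e\|_*\ge
\begin{cases}
c,&|\zeta_0|<1,\\
c\,d^{-m-1/2}|\zeta_0|^{-d},&|\zeta_0|\ge1.
\end{cases}
\end{equation}

It remains to give upper bounds when there are obstructions, but none in the open unit disc. Then $\sigma\ne0$. By the Chinese remainder theorem, it suffices to treat each root $\zeta_0$ of $\sigma$ separately. If its multiplicity is $\nu$, we need a small $e$ of degree at most $D=d-C$ with $e\equiv\varphi$ modulo $(\zeta-\zeta_0)^\nu$.

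At a root without obstruction, take $e=0$. If $|\zeta_0|>1$, take $\zeta^{D-\nu}$ times the Taylor polynomial of degree $\nu-1$ of $\zeta^{\nu-D}\varphi$ at $\zeta_0$. This gives $\|e\|_2\le CD^\nu|\zeta_0|^{-D}$.

If $(\zeta_0,m)$ is an obstruction with $|\zeta_0|=1$, take $e_t=\zeta_0^{-t}\beta(t/D)/D$ for $0\le t<D$, where $\beta$ is a polynomial of degree less than $\nu$. The congruence is equivalent to
\begin{equation*}
\frac1D\sum_{t=0}^{D-1}\Big(\frac tD\Big)^j\beta\Big(\frac tD\Big)=D^{-j}\big((\zeta\partial_\zeta)^j\varphi\big)(\zeta_0)
\end{equation*}
for $0\le j<\nu$. The right-hand side vanishes for $j<m$ and is thus $O(D^{-m})$. The matrix of this linear system converges to the Hilbert matrix, which is invertible. Hence, $\beta$ exists for large $D$, has coefficients $O(D^{-m})$, and yields $\|e\|_2\le CD^{-m-1/2}$.

Finally, collect the obstructions of all scalar problems for all $\phi$. If one lies in the open unit disc, then (d) holds. Otherwise, if some lie on the unit circle, then (c) holds with their smallest $m$. If obstructions exist and all lie outside the circle, then (b) holds with $\rho=\max|\zeta_0|^{-1}$. If there are none, then (a) holds. Changing $\X$ and $\U$ only changes the basis in Step~1, which affects~\eqref{eq:sandwich} by constant factors.\hfill$\square$
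\end{pf}

\begin{rem}
The use of the Smith form is borrowed from behavioral systems theory~\citep{polderman}. For $\varphi=1$, the scalar $\ell_2$-problem is that of optimal polynomial approximants, where the rate $d^{-1/2}$ for zeros on the circle is known~\citep{beneteau}. The link to nonlinear systems is provided by~\eqref{eq:sandwich}.
\end{rem}

Bilinear systems belong to case (a). The other three cases occur within a single polynomial family.

\begin{prop}\label{prop:regimes}
Let $\lambda>0$. The system with state $(p,q,y)$,
\begin{equation*}
p^+=\lambda q+u,\qquad q^+=p,\qquad y^+=q+pqu,
\end{equation*}
satisfies Assumption~\ref{ass:ctrb}. For any $\X$ and $\U$, it has $L_d\asymp\lambda^d$ if $\lambda<1$, $L_d\asymp d^{-1/2}$ if $\lambda=1$, and $L_\infty>0$ if $\lambda>1$.
\end{prop}
\begin{pf}
The controllability matrix is triangular with unit diagonal. The only nonlinear entry of $f$ and $g-b$ is $\psi=pq$, and $p_tu_t=\psi_{t+1}-\lambda\psi_t$. Using the regressors $p_tu_t$, we can thus leave the residual $\sum_{j=0}^de_j\psi_{-j}$ for any coefficients with
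\begin{equation}\label{eq:interp}
\textstyle\sum_{j=0}^de_j\lambda^{-j}=1.
\end{equation}
Since $|\psi|\le C\|x\|$ on $\X$, minimizing $\|e\|_2$ gives $L_d\le C(\sum_{j=0}^d\lambda^{-2j})^{-1/2}$.

Conversely, every finitely supported sequence $(p_t)$ defines a loop with $q_t=p_{t-1}$, $u_t=p_{t+1}-\lambda p_{t-1}$, and $y_t=p_{t-2}+\psi_{t-1}u_{t-1}$. Consider a predictor of $\psi_0$ with constant $L$. Its residual is a polynomial of degree at most four in $(p_t)$. Define $e_j$ as the coefficient of $p_{-j-1}p_{-j}$ plus $\lambda$ times the coefficient of $p_{-j-1}p_{-j+2}$.

Apart from $p_tu_t$, the only regressors with a quadratic part are $q_tu_t$ and $y_tu_t$. These parts are $p_{t-1}p_{t+1}-\lambda p_{t-1}^2$ and $p_{t-2}p_{t+1}-\lambda p_{t-2}p_{t-1}$, and they contribute zero to every $e_j$. Hence, \eqref{eq:interp} holds. By polynomial interpolation in three variables, $e_j$ is a fixed linear combination of the residuals at time $j$ along finitely many fixed loops in $\X\times\U$. The concatenation argument of Step~2 above gives $\|e\|_*\le CL$. Now~\eqref{eq:interp} implies $1\le CL\sum_{j=0}^d\lambda^{-j}$, and $1\le CL\sqrt{d+1}$ if $\lambda=1$.\hfill$\square$
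\end{pf}

\section{Saturation of the delay lifting}\label{sec:saturation}
We now turn to analytic systems and allow $\X$ and $\U$ of any size. Section~\ref{sec:observables} describes the observables that the history can encode. Section~\ref{sec:main} derives the saturation theorem, and Section~\ref{sec:design} applies it to the controller design.

\subsection{Observables encoded in the history}\label{sec:observables}
Call a vector space $\cV$ of analytic functions on $\R^n$ \emph{invariant} if each $\phi\in\cV$ satisfies
\begin{equation}\label{eq:invariant}
\phi\big(f(x)+g(x)u\big)=\cK_0\phi(x)+u\,\cK_1\phi(x)
\end{equation}
for all $x,u$, with $\cK_0\phi,\cK_1\phi\in\cV$. Its dimension may be infinite.

\begin{lem}\label{lem:space}
Let $f,g$ be analytic and let Assumption~\ref{ass:ctrb} hold. If $L_d$, $E_d$, or $M_d$ tends to zero, then some invariant space $\cV$ contains the affine functions and the entries of $f$ and $g$, and $\cK_1\cV$ lies in the span of the affine functions and the entries of $g$.
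\end{lem}
\begin{pf}
Start~\eqref{eq:plant} at $x_0=0$ and regard $x_1,\dots,x_T$ as functions of $\mathbf u=(u_0,\dots,u_{T-1})$. Let $\cH_T$ be the finite-dimensional space spanned by $1$, the entries of $x_t$ for $t\le T$, and the entries of $u_t,x_tu_t$ for $t<T$. Define
\begin{equation*}
\cV=\{\phi\text{ analytic}\mid\phi(x_T)\in\cH_T\text{ for all }T\ge1\}.
\end{equation*}
This space contains the affine functions. We first show that it contains every entry $\phi$ of $f$ or $g$. Fix $T$.

Suppose $L_d\to0$ or $E_d\to0$. For $\mathbf u$ in a small cube, the trajectory padded with zeros in the past stays in $\X\times\U$, and $\|z_T\|$ is bounded uniformly in $d$. Evaluating~\eqref{eq:error} at $u_T=0$ and $u_T=\bar u$ shows that $\phi(x_T)$ is a uniform limit of elements of $\cH_T$ on the cube. Finite-dimensional spaces are closed, so it equals such an element on the cube, and everywhere by analyticity.

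Suppose $M_d\to0$. Since $u_T$ is centered and independent of $z_T$, the two summands in~\eqref{eq:error} are orthogonal in mean square. It follows that $\phi(x_T)-r_d-s_d\to0$ in mean square. Here, $r_d$ is a linear combination of the regressors spanning $\cH_T$, now viewed as functions of $(x_0,\mathbf u)$, and $s_d$ depends only on the states and inputs before time $0$. Replace $\mathbf u$ by an independent copy $\mathbf u'$ and subtract the two residuals, which removes $s_d$. By closedness, there is one linear combination $r$ such that $\phi(x_T)-r$ almost surely takes the same value at $(x_0,\mathbf u)$ and $(x_0,\mathbf u')$. The law of $(x_0,\mathbf u,\mathbf u')$ is not singular, so this analytic identity holds everywhere. Setting $x_0=0$ and $\mathbf u'=0$ gives $\phi(x_T)\in\cH_T$.

Now let $\phi\in\cV$ be arbitrary. The definition for $T+1$ yields
\begin{equation*}
\phi(x_{T+1})=a^\top\big(f(x_T)+g(x_T)u_T\big)+u_T\,\alpha(x_T)+r
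\end{equation*}
with $a\in\R^n$, an affine $\alpha$, and $r\in\cH_T$. Setting $u_T=0$ shows $\phi(f(x_T))\in\cH_T$, so $\phi\circ f\in\cV$. Subtracting the identity for $u_T=0$ gives~\eqref{eq:invariant} at $x=x_T$ with $\cK_1\phi=a^\top g+\alpha$. For $T=n$, the points $x_T$ cover a neighborhood of the origin. By analyticity, \eqref{eq:invariant} holds for all $x$.\hfill$\square$
\end{pf}

The size of $\cV$ is governed by the quadratic forms that vanish on the impulse response of the linearization,
\begin{equation*}
\cQ=\{Q=Q^\top\mid(J^jb)^\top Q\,J^jb=0\text{ for all }j\ge0\}.
\end{equation*}
The map $\cJ:Q\mapsto J^\top QJ$ leaves $\cQ$ invariant. Let $\chi$ be the minimal polynomial of its restriction to $\cQ$, with $\chi=1$ if $\cQ=\{0\}$, and let $\delta=\deg\chi$.

\begin{lem}\label{lem:degree}
Under Assumption~\ref{ass:ctrb}, $\delta\le n(n+1)/4$. Moreover, $\cQ=\{0\}$ if the products $\lambda_i\lambda_j$, $1\le i\le j\le n$, of the eigenvalues of $J$ are distinct.
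\end{lem}
\begin{pf}
Let $r$ be the dimension of the span of the matrices $J^jbb^\top(J^\top)^j$. Its orthogonal complement among the symmetric matrices is $\cQ$, so $\delta\le n(n+1)/2-r$.

As this span is a Krylov space, there is a monic polynomial $\pi$ of degree $r$ such that $\sum_j\pi_jJ^jX(J^\top)^j=0$ for $X=bb^\top$. Multiplying by powers of $J$ from the left and of $J^\top$ from the right extends the identity to $X=(J^sb)(J^tb)^\top$. By controllability, it holds for all $X$. Taking adjoints gives $\pi(\cJ)=0$, and hence $\delta\le r$. Adding the two bounds proves the first claim.

Every $\lambda_i\lambda_j$ is an eigenvalue of $\cJ$ and thus a root of $\pi$. If these products are distinct, then $r=n(n+1)/2$.\hfill$\square$
\end{pf}

\begin{lem}\label{lem:hessian}
Let $f,g$ be analytic, let Assumption~\ref{ass:ctrb} hold, and let $\cV$ be invariant. Suppose that $\cQ=\{0\}$ or that $\cK_1\cV$ consists of affine functions. Then $\chi(\cK_0)\phi=0$ for every $\phi\in\cV$ with $\phi(0)=0$ and $\nabla\phi(0)=0$.
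\end{lem}
\begin{pf}
Let $\cN$ be the space of these $\phi$, and let $Q_\phi$ denote the Hessian at the origin. The chain rule gives $\cK_0\cN\subseteq\cN$ and $Q_{\cK_0\phi}=\cJ Q_\phi$. By~\eqref{eq:invariant}, $\phi(bu)$ is affine in $u$, so $b^\top Q_\phi b=0$. Applying this to all $\cK_0^j\phi$ shows $Q_\phi\in\cQ$. Therefore, $\chi(\cK_0)\cN$ lies in $\cN_0=\{\phi\in\cN\mid Q_\phi=0\}$.

It remains to prove $\cN_0=\{0\}$. For $\phi\in\cN_0$, we have $\cK_0\phi\in\cN_0$ and
\begin{equation*}
\cK_1\phi(x)=\nabla\phi(f(x))^\top g(x)=O(\|x\|^2),
\end{equation*}
so $\cK_1\phi\in\cN$. If $\cQ=\{0\}$, then $\cN=\cN_0$. If $\cK_1\phi$ is affine, then it is zero. In both cases, $\cK_1\phi\in\cN_0$. By~\eqref{eq:invariant}, the common zero set of $\cN_0$ is forward invariant under all inputs. It contains the origin and, by controllability, a neighborhood of it. Analyticity gives $\cN_0=\{0\}$.\hfill$\square$
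\end{pf}

\subsection{Finitely many delays or none suffice}\label{sec:main}
The three lemmas combine into the main result.

\begin{thm}\label{thm:main}
Let $f,g$ be analytic and let Assumption~\ref{ass:ctrb} hold. Suppose that $g$ is affine or that $\cQ=\{0\}$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item $L_d\to0$ or $E_d\to0$ for some $\X,\U$, or $M_d\to0$ for some data process.
\item For every $j\ge0$, there is an affine map $\alpha_j$ with
\begin{equation*}
f^j\big(f(x)+g(x)u\big)=f^{j+1}(x)+u\,\alpha_j(x).
\end{equation*}
\item The lifting with $d_x=d_u=\delta$ is exact.
\end{enumerate}
Here, $\delta\le n(n+1)/4$. If $\cQ=\{0\}$, and in particular if the products $\lambda_i\lambda_j$, $i\le j$, are distinct, then (i)--(iii) hold if and only if $f$ is linear and $g$ is affine.
\end{thm}
\begin{pf}
Write $\tilde f(x)=f(x)-Jx$.

(i)$\Rightarrow$(ii): Take $\cV$ from Lemma~\ref{lem:space}. It contains the entries of every $f^j$. If $g$ is affine, then so is each element of $\cK_1\cV$, and~\eqref{eq:invariant} gives (ii). If $\cQ=\{0\}$, then $\chi=1$, and Lemma~\ref{lem:hessian} shows that $\tilde f$ and $g-b-Dg(0)x$ vanish. The system is then bilinear, and (ii) holds.

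(ii)$\Rightarrow$(iii): The case $j=0$ shows that $g$ is affine. The span of $1$ and the entries of all $f^j$, $j\ge0$, is invariant, and $\cK_1$ maps it to affine functions. Lemma~\ref{lem:hessian} gives $\chi(\cK_0)\tilde f=0$. Along any trajectory, iterating~\eqref{eq:invariant} yields
\begin{equation*}
\tilde f(x_j)=\cK_0^j\tilde f(x_0)+\sum_{t=0}^{j-1}u_t\,\cK_1\cK_0^{j-1-t}\tilde f(x_t).
\end{equation*}
Multiply by the coefficient $\chi_j$ of $\chi$ and sum over $0\le j\le\delta$. The first terms cancel, so $\sum_j\chi_j\tilde f(x_j)$ is linear in $z_\delta$. For $j<\delta$, the vector
\begin{equation*}
\tilde f(x_j)=x_{j+1}-Jx_j-g(x_j)u_j
\end{equation*}
is also linear in $z_\delta$. Since $\chi_\delta=1$, it follows that $f(x_\delta)=A_{\rm u}z_\delta$ for a fixed matrix $A_{\rm u}$. As $g$ is affine, the lifting is exact.

(iii)$\Rightarrow$(i) is immediate. The remaining claims follow from Lemma~\ref{lem:degree}, since exactness without delays means that the system is bilinear.\hfill$\square$
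\end{pf}

Condition (ii) says that an input pulse changes the entire subsequent free response bilinearly. Under the hypotheses of Theorem~\ref{thm:main}, its failure for a single $j$ gives all three errors a positive limit, however small $\X$ and $\U$ are. Proposition~\ref{prop:regimes} shows that the hypothesis on $g$ or $\cQ$ cannot be dropped. The next result shows that the bound on the number of delays is sharp to leading order.

\begin{prop}\label{prop:sharp}
For each $n\ge3$, there is a system with quadratic $f$ and constant $g$ that satisfies Assumption~\ref{ass:ctrb} and (i)--(iii), but whose lifting is not exact for any $d_x<\lfloor(n-1)/2\rfloor^2$.
\end{prop}
\begin{pf}
Let $m=\lfloor(n-1)/2\rfloor$, and let $\lambda_1,\dots,\lambda_m$ be reciprocals of distinct primes. Consider
\begin{equation*}
p_i^+=\lambda_ip_i+u,\qquad q_i^+=-\lambda_iq_i+u,\qquad1\le i\le m,
\end{equation*}
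and the $m^2$ linearly independent quadratic forms
\begin{equation*}
p_ip_j-q_iq_j\quad(i\le j),\qquad p_iq_j-q_ip_j\quad(i<j).
\end{equation*}
Denote them by $\psi_\ell$. The terms in $u^2$ cancel, so $\psi_\ell^+-\mu_\ell\psi_\ell$ is $u$ times a linear function. Here, $\mu_\ell$ equals $\lambda_i\lambda_j$ in the first family and $-\lambda_i\lambda_j$ in the second. These numbers are distinct.

Append the state $y^+=\sum_\ell\psi_\ell+u$ and, if $n$ is even, the state $w^+=\frac23w+u$. Then $J$ is diagonal with distinct entries and $b$ has no zero entry, so Assumption~\ref{ass:ctrb} holds. Each entry of $f^j$ is linear or a linear combination of the $\psi_\ell$. Hence, (ii) holds.

Suppose the lifting with $d_x=d$ is exact. On unforced trajectories with $y_0=0$, we have $y_j=\sum_\ell\mu_\ell^{j-1}\psi_\ell(x_0)$ for $j\ge1$, and all other regressors are linear in $x_0$. Comparing quadratic parts shows that $y_{d+1}$ is a linear combination of $y_1,\dots,y_d$. Thus, a monic polynomial of degree $d$ vanishes at all $\mu_\ell$, which requires $d\ge m^2$.\hfill$\square$
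\end{pf}

The final root count parallels the argument of \cite{pan} for periodic signals.

\subsection{Consequence for the controller design}\label{sec:design}
While the error may stop decreasing, the error that the LMI tolerates tends to zero.

\begin{cor}\label{cor:design}
Let $d_x\ge2$ and $0\le d_u\le d_x$. Suppose that~\eqref{eq:gain} holds on all admissible segments and that the robust LMI of \cite{source} is feasible. Then
\begin{equation*}
L_{d_x}\le L_\varepsilon<\frac{2\pi}{d_x+1}.
\end{equation*}
In particular, if $L_\infty>0$, no model meets both requirements once $d_x\ge2\pi/L_\infty$.
\end{cor}
\begin{pf}
The first inequality holds by definition. For the second, consider vectors $z$ with zero input and product blocks and with the state blocks
\begin{equation*}
\xi_j=\sum_{l=0}^2a_l\cos\frac{\pi l(j+1/2)}{d_x+1},\quad0\le j\le d_x,\quad a_l\in\R^n.
\end{equation*}
They form a space of dimension $3n>n+1$. Hence, some $z\ne0$ among them satisfies $\kappa^\top z=0$ and $A_{\rm u}z=\xi_0$. The only possibly nonzero blocks of $v=z-(A+B_0\kappa^\top)z$ are then $\xi_j-\xi_{j-1}$, $1\le j\le d_x$. The three cosine sequences are orthogonal eigenvectors of the Laplacian of a path, with eigenvalues $4\sin^2\frac{\pi l}{2(d_x+1)}$. Thus, $\|v\|\le2\pi\|z\|/(d_x+1)$. Both sides of~\eqref{eq:lmi} are equal for this pair, so $\|v\|>L_\varepsilon\|z\|$.\hfill$\square$
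\end{pf}

\begin{rem}
The errors $E_d$ and $M_d$ do not depend on the basis of the lifted space, whereas $L_d$ and the LMI do. Corollary~\ref{cor:design} concerns the unweighted coordinates of \cite{source}. It does not rule out that a nominal design stabilizes the system without a certificate.
\end{rem}

\section{Example}\label{sec:example}
We revisit the Euler-discretized Van der Pol oscillator
\begin{align*}
p^+&=p+\tau q,\\
q^+&=q+\tau\big((1-p^2)q-p+u\big),
\end{align*}
for which \cite{source} use $\tau=0.01$, $d_x=15$, and $d_u=0$. The linearization is controllable and has the eigenvalues $1+\tau e^{\pm i\pi/3}$, whose three pairwise products are distinct. Since the system is not bilinear, Theorem~\ref{thm:main} shows that all three errors have positive limits. By Corollary~\ref{cor:design}, the robust design with a valid error bound is infeasible for all large $d_x$.

The worst-case error can also be bounded explicitly. Let $\X=[-1,1]^2$, $\U=[-1,1]$, and $0<\tau\le1/2$, and write $E_{d_x,d_u}$ for the best worst-case error. Then
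\begin{equation}\label{eq:vdp}
E_{d_x,0}\ge\frac{2\tau}{27},\qquad\frac{\tau^2}2\le E_{d_x,d_u}\le5\tau^2\quad(d_u\ge1).
\end{equation}

For the first bound, take $p_t=q_t=r(1+\tau)^t$ for $t\le0$, with $u_t=p_t+p_t^3$ for $t<0$ and $u_0=0$. This segment is admissible for $|r|\le2/3$, and $z_0$ is linear in $r$ if $d_u=0$. The second entry of $\varepsilon_0$ has the form $ar-\tau r^3$. By Chebyshev's theorem, its modulus reaches at least $\tau(2/3)^3/4$.

For the second lower bound, hold the system at the equilibrium $(r,0)$ with $u=r\in\{-1,0,1\}$. Then apply $u_{-1}=\pm1$ and $u_0=0$. The second entry of $\varepsilon_0$ is affine in $u_{-1}$, with a slope of the form $a_0+a_1r-\tau^2r^2$. For one of the three values of $r$, this slope has modulus at least $\tau^2/2$.

For the upper bound, note that $\tau p_{-1}^2q_{-1}$ is linear in $(x_0,x_{-1},u_{-1})$. Using it in place of $\tau p_0^2q_0$ leaves an error of at most $\tau(2|p_0-p_{-1}|+|q_0-q_{-1}|)\le5\tau^2$.

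For $\tau=0.01$, the $7$-dimensional lifting with $d_x=d_u=1$ therefore admits an error of at most $5\cdot10^{-4}$. Every model in the $32$-dimensional lifting with $d_x=15$, $d_u=0$ has a worst-case error above $7.4\cdot10^{-4}$. Moreover, by~\eqref{eq:vdp}, no number of delays improves on $d_x=d_u=1$ by more than a factor of ten.

\section{Conclusion}\label{sec:conclusion}
We studied the bilinear delay lifting for single-input systems with a controllable linearization. On small regions, its best finite-gain constant follows one of four regimes. For analytic systems with an affine input vector field, either at most $n(n+1)/4$ delays remove the error or it stays bounded away from zero, and this bound is sharp to leading order. For analytic systems whose Jacobian eigenvalues have distinct pairwise products, only bilinear systems admit a vanishing error. The lower-order terms of the optimal delay bound and the case of several inputs remain open.

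\end{document}
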